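\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf Staffing Service Systems When Arrival Rates\\[2pt]
Are Forecast $k$ Stations at a Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zan, Hasenbein and Morton staff $L$ parallel $M/M/n$ stations with correlated random
arrival rates, subject to a bound on the risk that some station has all its servers busy.
We ask how much of the joint distribution of the rates this problem needs. Suppose a plan
has risk at most $\epsilon$ under a forecast that is correct on every group of $k$
stations. We show that the true risk exceeds the forecast risk by at most $T$, the sum over
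stations of the delay probability incurred on that station's busiest fraction
$\epsilon/k^2$ of days. Conversely, given any forecast, there are two forecasts with its
one-station marginals that agree on every $k$ stations, such that for every plan the first
adds at most $\epsilon$ to the risk and the second has risk at least $1-e^{-T/2}$. Neither
coefficient of $T$ can be improved uniformly in $k$. We then consider many large identical
stations with forecast errors on the square-root scale. Allowing any fixed slack in
$\epsilon$, we find to leading order the worst-case cost of forecasting only $k=L^\gamma$
stations at a time, for $\gamma\neq1/2$. For normal marginals whose variance is $\sigma^2<1$
times their mean, this leading term vanishes exactly when
$\gamma\ge2\sigma^2/(1+\sigma^2)^2$. This is below the exponent $1/2$ of approximate
inclusion-exclusion.
\end{abstract}

\section{Introduction}

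Zan et al.\ \cite{zan} study $L$ dedicated server pools that must be staffed before their
arrival rates are known. A single quality-of-service (QoS) constraint bounds the
probability that an arrival would wait at one or more of the stations. We call this
probability the \emph{risk} of the staffing plan. Their joint model uses the whole
distribution of the rate vector, while their decoupled model uses one station at a time. In
a two-station example they find that decoupling costs about 5\%. With more stations there
are choices in between, since a manager may be able to validate a forecast on pairs, or on
groups of $k$ stations, without knowing the whole distribution. This paper asks how large
$k$ has to be, and what a smaller $k$ costs.

Our first contribution is to locate the risk that groups of $k$ stations can miss. For a
plan with forecast risk at most $\epsilon$, it is at most the total delay probability
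incurred on each station's busiest fraction $\epsilon/k^2$ of days
(Theorem~\ref{thm:upper}). A converse holds for all one-station marginals and all plans,
with a factor of two lost (Theorem~\ref{thm:lower}). For identical, equally staffed
stations we remove that factor in a small-risk limit with $k\to\infty$
(Theorem~\ref{thm:exact}). Our second contribution is the leading-order cost of using groups
of size $k=L^\gamma$, $\gamma\ne1/2$, for many large identical stations with forecast errors
on the square-root scale and a fixed slack in the QoS target (Theorem~\ref{thm:price}). The
lower bounds are worst-case statements about the dependence between stations. A particular
forecast may well be determined by its pairs.

Square-root staffing for a known arrival rate was developed by Halfin and Whitt \cite{hw},
Borst et al.\ \cite{bmr} and Janssen et al.\ \cite{jvlz}. Gurvich et al.\ \cite{glt} treat
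correlated random rates through chance constraints, with the joint distribution given. Chen
and Hasenbein \cite{ch} and van Eekelen et al.\ \cite{ehhl} allow the distribution of the
rate to be only partly known, at a single station. For general joint chance constraints,
Xie et al.\ \cite{xaj} optimize the division of risk among single constraints, Singh and
Watson \cite{sw} compare classical union bounds computationally, and Deo and Murthy
\cite{dm} study a misspecified copula as the reliability target tends to one.

Bounding a union from its low-order intersections is a classical problem
\cite{hailperin,hunter,prekopa}, and \cite{bstv,rn} are more recent contributions. The work
closest to ours is that of Linial and Nisan \cite{ln}. They show that the $k$-wise
intersections of $L$ events determine the probability of the union up to a factor of order
$1+L/k^2$, and that this order is attained. Kahn et al.\ \cite{kls} and Sherstov
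\cite{sherstov} give refinements and extensions. These estimates are in terms of $L$ and
$k$, and they are attained for specially chosen marginals. Ours are in terms of the given
marginals, and the converse holds for all of them. If every delay probability were $0$ or
$1$, Theorem~\ref{thm:upper} would follow quickly from \cite{ln} and the union bound. In a
well-staffed queue the delay probability is small even on most busy days, and our bounds
use this to bring $k$ below $\sqrt L$ by a power of $L$. Our other tools are
Bernstein-Szeg\H{o} polynomials \cite{szego}, Szeg\H{o} quadrature \cite{jnt}, and a
reweighting of moment-matched measures used by Wu and Yang \cite{wy}.

Section~\ref{sec:model} sets up the models and states the supporting lemmas.
Section~\ref{sec:finite} gives the bounds that hold at every system size.
Section~\ref{sec:many} treats many stations and ends with an example.

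Throughout, $\mathbb N=\{1,2,\ldots\}$ and $x_+=\max\{x,0\}$. The standard normal density
and distribution function are $\phi$ and $\Phi$.

\section{Model Formulations and Background}\label{sec:model}

All lemmas are proved in the Appendix.

\subsection{The Erlang-C Formula}

Let the service rate be $1$. For $n\in\mathbb N$ and $0<\lambda<n$, let $\alpha(n,\lambda)$
be the stationary probability that all servers of an $M/M/n$ queue are busy. The
representation $1/\alpha=\lambda\int_0^\infty te^{-\lambda t}(1+t)^{n-1}dt$
(see \cite{jvd,zan}) becomes, after an integration by parts,
\begin{equation}\label{eq:erlang}
\frac1{\alpha(n,\lambda)}=1+(n-\lambda)\int_0^\infty e^{-\lambda t}(1+t)^{n-1}\,dt .
\end{equation}
We set $\alpha(n,0)=0$, and $\alpha(n,\lambda)=1$ for $\lambda\ge n$. By \eqref{eq:erlang},
$\alpha$ is nonincreasing in $n$ and nondecreasing in $\lambda$. We need two elementary
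bounds. The lower one is the Halfin-Whitt approximation, known to be a bound by
\cite{dauria}.

\begin{lemma}\label{lem:erlang}
For $0<\lambda<n$ and $\beta=(n-\lambda)/\sqrt\lambda$,
\[
\left[1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}\right]^{-1}\le\alpha(n,\lambda)\le
\exp\left(-\frac{(n-\lambda)^2}{2n}\right).
\]
\end{lemma}

\subsection{Model Formulation}

A \emph{forecast} $P$ is a distribution for the rate vector $\Lambda\in[0,\infty)^L$, and a
\emph{plan} is a vector $n\in\mathbb N^L$. Given $\Lambda$, the stations are independent.
With $A_i=\alpha(n_i,\Lambda_i)$, the risk of the plan is
\[
R_P(n)=1-\E_P\prod_{i=1}^L(1-A_i).
\]
For wages $c_i>0$ and $0<\epsilon<1$, the joint model of \cite{zan} with linear costs is
\begin{equation}\label{eq:joint}
V(P,\epsilon)=\min_n\ c\cdot n\qquad\mbox{s.t.}\quad R_P(n)\le\epsilon .
\end{equation}
In \cite{zan} there are finitely many scenarios. We do not require this, but all our
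constructions preserve it.

For $1\le k\le L$, write $P'\sim_kP$ if every set of $k$ rates has the same distribution
under $P'$ as under $P$. A manager who trusts $P$ only on groups of $k$ stations solves
\begin{equation}\label{eq:kmodel}
V_k(P,\epsilon)=\min_n\ c\cdot n\qquad\mbox{s.t.}\quad R_{P'}(n)\le\epsilon
\quad\mbox{for all }P'\sim_kP .
\end{equation}
Thus $V_1\ge V_2\ge\cdots\ge V_L=V$. We say that a function of $\Lambda$ has \emph{order
$k$} if it is a finite sum of bounded measurable functions of at most $k$ rates each. Such a
function has the same mean under $P$ and $P'$ when $P'\sim_kP$.

For $0<u<1$, let $\lambda_i(u)=\inf\{x\ge0:\PP\{\Lambda_i>x\}\le u\}$. Every forecast can be
realized as $\Lambda_i=\lambda_i(U_i)$ with each $U_i$ uniform on $(0,1)$. We call $U_i$ the
\emph{rank} of the day at station $i$, so a small rank means a busy day. The forecast is
\emph{perfectly correlated} if $U_1=\cdots=U_L$. Given a plan, the function
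$a_i(u)=\alpha(n_i,\lambda_i(u))$ is nonincreasing. For $0<\tau<1$ we define the \emph{tail
risk}
\begin{equation}\label{eq:T}
T_\tau(n)=\sum_{i=1}^L\int_0^\tau a_i(u)\,du .
\end{equation}
It depends only on the one-station marginals, and it is nonincreasing in each $n_i$.

\subsection{Polynomials and Moments}

The first lemma records the polynomial of Linial and Nisan \cite{ln}. The other two come
from a single Bernstein-Szeg\H{o} polynomial and are dual to each other.

\begin{lemma}\label{lem:cheb}
For $k,N\in\mathbb N$ there is a polynomial $f_{k,N}$ of degree at most $k$ such that
$f_{k,N}(0)=0$,
\[
y\le f_{k,N}(y)\le1\ \mbox{ on }[0,1],\qquad
1\le f_{k,N}(y)\le1+\frac{N-1}{k^2}\ \mbox{ on }[1,N].
\]
\end{lemma}

\begin{lemma}\label{lem:kernel}
For $k\ge2$ and $t\ge0$ there is a polynomial $G_t$ of degree at most $k-1$ such that
$G_t(0)=(k-1+t)^2$ and, for $0<x\le1$,
\[
G_t(0)\left(1-(k-1)^2x\right)_+\le G_t(x)\le\min\left\{G_t(0),\ \frac1x+t^2-1\right\}.
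\]
Its coefficients are polynomials in $t$ of degree at most two.
\end{lemma}

\begin{lemma}\label{lem:mix}
Let $k\in\mathbb N$ and $t\ge1$, and put
\[
w=\frac{t}{k-1+t},\qquad\chi=1+(k-1)t .
\]
For $0<\mu\le1/\chi$ there are finitely supported distributions $\pi$ and $\pi'$ on $[0,1]$,
with mean $\mu$ and with the same moments up to order $k$, such that
\[
\pi\big((0,1]\big)\le\chi\mu\qquad\mbox{and}\qquad\pi'\big([w\mu,1]\big)=1 .
\]
They depend continuously on $(t,\mu)$.
\end{lemma}

\section{Finite-size Problems}\label{sec:finite}

In this section we bound the risk that groups of $k$ stations can miss. The inequalities
hold for every number of stations and at every load.

\subsection{Arbitrary Stations}

\begin{theorem}\label{thm:upper}
If $R_P(n)\le\epsilon$ and $P'\sim_kP$, then
\[
R_{P'}(n)\le R_P(n)+T_{\epsilon/k^2}(n).
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:cheb} to a random subset of the stations. Put $\tau=\epsilon/k^2$,
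$b_i=a_i(\tau)$, $Y=\sum_ib_i$ and $z_i=\min\{A_i,b_i\}$. Let $\xi_1,\ldots,\xi_L$ be
independent uniform variables on $(0,1)$, independent of $\Lambda$. Under either forecast,
the risk is the probability that $\xi_i\le A_i$ for some $i$. Define
\[
N=\#\{i:\xi_i\le b_i\},\qquad Z=\#\{i:\xi_i\le z_i\}\le N .
\]
The union bound gives
\begin{equation}\label{eq:split}
R_{P'}(n)\le\PP_{P'}\{Z\ge1\}+\sum_i\E(A_i-b_i)_+ .
\end{equation}

Set $f_{k,0}=0$. For fixed $\xi$, the number $N$ is constant and $f_{k,N}(Z)$ has order
$k$. Hence
\[
\PP_{P'}\{Z\ge1\}\le\E_{P'}f_{k,N}(Z)=\E_Pf_{k,N}(Z)
\le\E_P\left[\left(1+\frac{N-1}{k^2}\right)\mathbf 1\{Z\ge1\}\right].
\]
Now condition on $\Lambda$ and on the first index $i$ with $\xi_i\le z_i$. An index $l>i$ is
counted in $N$ with probability $b_l$. An index $l<i$ is counted with probability
$(b_l-z_l)/(1-z_l)\le b_l$. So the conditional mean of $N-1$ is at most $Y$, and
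\[
\PP_{P'}\{Z\ge1\}\le\left(1+\frac Y{k^2}\right)\PP_P\{Z\ge1\}
\le\left(1+\frac Y{k^2}\right)R_P(n)\le R_P(n)+\tau Y .
\]
Since $a_i$ is nonincreasing, $\tau b_i+\E(A_i-b_i)_+=\int_0^\tau a_i(u)\,du$. Substituting
in \eqref{eq:split} completes the proof.
\end{proof}

The trivial estimate $T_\tau\le L\tau$ recovers the Linial-Nisan bound
\begin{equation}\label{eq:LN}
R_{P'}(n)\le(1+L/k^2)\,\epsilon .
\end{equation}
For the converse we rearrange the busiest days in two ways. In the first, they all fall
within a small common set of days. In the second, they are spread over all days.

\begin{theorem}\label{thm:lower}
Let $P$ be any forecast, let $0<\delta<1$, and put $\tau=\delta/k^2$. There are forecasts
$Q\sim_kQ'$, with the same one-station marginals as $P$, such that for every plan $n$,
\[
R_Q(n)\le R_P(n)+\delta\qquad\mbox{and}\qquad R_{Q'}(n)\ge1-e^{-T_\tau(n)/2}.
\]
In addition, $R_{Q'}(n)\ge R_P(n)-T_\tau(n)$.
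\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:mix} with $t=k+1$ and $\mu=\tau$. Then $\chi=k^2$ and
$w=(k+1)/(2k)>1/2$. Let $U_1,\ldots,U_L$ be ranks realizing $P$. Independently, draw $p$
from $\pi$, and given $p$ let each station \emph{surge} independently with probability $p$.
A station that surges gets a fresh rank, independent and uniform on $(0,\tau)$. A station
$i$ that does not surge gets the rank $\tilde U_i=\tau+(1-\tau)U_i$. Call the resulting
forecast $Q$, and define $Q'$ in the same way from $\pi'$.

Since $\E p=\tau$, each new rank is uniform, so the marginals are those of $P$. The
distribution of any $k$ surge indicators depends only on the first $k$ moments of $p$, so
$Q\sim_kQ'$.

Under $Q$ we have $p=0$ with probability at least $1-\delta$. In that case every station has
rank $\tilde U_i\ge U_i$, which gives the first inequality.

Under $Q'$ we always have $p\ge\tau/2$. Replace $A_i$ by $0$ at every station that does not
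surge, which can only lower the risk. Given $p$, the resulting variables are independent
with means $(p/\tau)\int_0^\tau a_i$. Therefore
\[
1-R_{Q'}(n)\le\prod_i\left(1-\frac12\int_0^\tau a_i(u)\,du\right)\le e^{-T_\tau(n)/2}.
\]
Finally, the new rank of station $i$ never exceeds $\tilde U_i$. Hence
\[
R_P(n)-R_{Q'}(n)\le\sum_i\E\big[a_i(U_i)-a_i(\tilde U_i)\big]
=\sum_i\left(\int_0^1a_i-\frac1{1-\tau}\int_\tau^1a_i\right)\le T_\tau(n).\qedhere
\]
\end{proof}

These results suggest replacing model \eqref{eq:kmodel} by a model with a single forecast
and a separable surcharge. For $k\in\mathbb N$ let
\begin{equation}\label{eq:tailmodel}
W_k(P,\epsilon)=\min_n\ c\cdot n\qquad\mbox{s.t.}\quad
R_P(n)+T_{\epsilon/k^2}(n)\le\epsilon .
\end{equation}
This model is always safe. In the worst case its surcharge is also necessary, up to absolute
constants in $k$ and $\epsilon$.

\begin{corollary}\label{cor:cost}
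Every plan feasible for \eqref{eq:tailmodel} is feasible for \eqref{eq:kmodel}, so
$V_k(P,\epsilon)\le W_k(P,\epsilon)$. If $\epsilon<1/8$, then for every $P$ there is a
forecast $Q$ with the same one-station marginals such that
\[
V(Q,\epsilon)\le V(P,\epsilon/2)\qquad\mbox{and}\qquad
V_k(Q,\epsilon)\ge W_{4k}(P,8\epsilon).
\]
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:upper}. For the second, take $Q$ and $Q'$ from
Theorem~\ref{thm:lower} with $\delta=\epsilon/2$, so that $\tau=8\epsilon/(4k)^2$. The bound
on $V(Q,\epsilon)$ is immediate. If $R_{Q'}(n)\le\epsilon$, then
$T_\tau(n)\le-2\log(1-\epsilon)\le3\epsilon$. It follows that
$R_P(n)+T_\tau(n)\le R_{Q'}(n)+2T_\tau(n)\le7\epsilon$.
\end{proof}

\subsection{Identical Stations}

The factor of two between Theorems~\ref{thm:upper} and \ref{thm:lower} reflects a real
dependence on the shape of the marginals. The tail risk can be written as
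$T_\tau=\sum_i\min_{b\ge0}\{\tau b+\E(A_i-b)_+\}$. To obtain the exact constant, we measure
the excess over $b$ on the square-root scale:
\[
H_\tau(n)=\sum_{i=1}^L\min_{b\ge0}
\left\{\tau b+\E\left(\sqrt{A_i}-\sqrt b\right)_+^2\right\}.
\]
The inequalities $\frac12(A-2b)_+\le(\sqrt A-\sqrt b)_+^2\le(A-b)_+$ show that
$T_\tau/2\le H_\tau\le T_\tau$.

\begin{theorem}\label{thm:exact}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For arbitrary stations, if $R_P(n)\le\epsilon$ and $P'\sim_kP$, then
\[
R_{P'}(n)\le H_{\epsilon/(k-1)^2}(n)+6\epsilon .
\]
\item[(b)] Suppose all stations have the same marginal and the same staffing. Let $R_0$ be
the risk under perfect correlation, and assume $R_0<\epsilon$. Let $\Psi$ be the supremum of
$R_{P'}(n)$ over all pairs $P'\sim_kP$ with this marginal and with $R_P(n)\le\epsilon$. Then
\[
\Psi\ge(1-\epsilon)\left(1-\exp\left\{-H_{(\epsilon-R_0)/k^2}(n)\right\}\right).
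\]
\item[(c)] In the setting of (b), write $H=H_{\epsilon/k^2}(n)$. Along any sequence of
instances with $k\to\infty$, $R_0/\epsilon\to0$, $\epsilon/H\to0$ and $H\to0$, we have
$\Psi/H\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $j=k-1$. Take minimizers in the definition of $H_{\epsilon/j^2}$, add
$\sqrt2\,j^2/L$ to each, and call the results $b_i$. With
\[
M=\frac1{j^2}\sum_ib_i,\qquad D=\sum_i\left(\sqrt{A_i}-\sqrt{b_i}\right)_+^2,
\]
we have $M\ge\sqrt2$ and $M\epsilon+\E D\le H_{\epsilon/j^2}+\sqrt2\,\epsilon$. Define
\[
y=\sum_iA_i,\qquad z_i=\min\{A_i,b_i\},\qquad x=\frac{\sum_iz_i}{j^2M}\in[0,1],\qquad
t_i=j\left(\sqrt{A_i/z_i}-1\right),
\]
with $t_i=0$ if $A_i=0$. Consider
\[
F_1=\sum_i\frac{z_i}{j^2}\,G_{t_i}(x),\qquad F_2=f_{j,j^2}(j^2x).
\]
We have $z_iG_{t_i}(0)/j^2=A_i$ and $z_it_i^2/j^2=(\sqrt{A_i}-\sqrt{b_i})_+^2$. In
particular, the coefficients of $z_iG_{t_i}$ are bounded functions of $\Lambda_i$, so $F_1$
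and $F_2$ have order $k$.

Put $\kappa=\min\{1,j^2x\}$ and note that $\kappa\le\min\{y,M\}/M$. If $x=0$, then all $A_i$
vanish and $F_1=0$. Otherwise we apply Lemma~\ref{lem:kernel}. In both cases
\[
(1-\kappa)y\le F_1\le\min\{y,M+D\}\le\min\{y,M\}+D .
\]
By Lemma~\ref{lem:cheb}, $\kappa\le F_2\le2$ for all $x\in[0,1]$. Markov's inequality for
polynomials then bounds the derivative of $F_2$ in $x$ by $2j^2$. Since $F_2=0$ at $x=0$, we
get $F_2\le2\kappa$.

Let $X=1-\prod_i(1-A_i)$, so that $1-e^{-y}\le X\le\min\{1,y\}$. Applying
$v\le(1+v)(1-e^{-v})$ at $v=\min\{y,M\}$ gives $\min\{y,M\}\le(1+M)X$. Hence
\[
X\le(1-\kappa)y+\kappa\le F_1+F_2\le\left(1+\frac2M\right)(1+M)X+D .
\]
The mean of $F_1+F_2$ is the same under $P$ and $P'$, so
\[
R_{P'}(n)\le\left(M+3+\frac2M\right)\epsilon+\E D
\le H_{\epsilon/j^2}+(3+2\sqrt2)\,\epsilon .
\]

(b) We repeat the surge construction, now with a different value of $t$ for each rank. Write
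$a=a_i$, $\delta=\epsilon-R_0$ and $\tau=\delta/k^2$. We may assume $\int a>0$. The convex
function $\tau s^2+\int(\sqrt a-s)_+^2$ has a negative derivative at $0$, so it is minimized
at some $s>0$. Put $v(u)=(\sqrt{a(u)}/s-1)_+$. The first-order condition gives
\[
\int_0^1v\,du=\tau,\qquad
\frac{H_\tau}L=s^2\int_0^1(v+v^2)\,du=\int_0^1\frac{av}{1+v}\,du .
\]
It follows that
\[
\rho=k^2v+(1-\delta)\,\frac{L}{H_\tau}\,\frac{av}{1+v}
\]
is a probability density on $(0,1)$.

Where $v>0$, put $t=\max\{1,(k-1)v\}$, take $w$ and $\chi$ from Lemma~\ref{lem:mix}, and set
$m=v/((1+v)w)$. Elsewhere set $m=0$. If $(k-1)v\ge1$, then $m=1$ and $\chi=1+(k-1)^2v$. If
$0<(k-1)v<1$, then $m=kv/(1+v)$ and $\chi=k$. In both cases
\[
m\le1\qquad\mbox{and}\qquad m\chi\le k^2v\le\rho .
\]
In particular $\bar m=\int m\le\delta<1$.

Draw $u$ with density $\rho$. Then draw $p$ from the distribution $\pi$ of
Lemma~\ref{lem:mix}, with parameters $t(u)$ and $\mu=m(u)/\rho(u)$. Each station surges
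independently with probability $p$, and if it does it gets rank $u$. All other stations get
one common rank, drawn independently with density $(1-m)/(1-\bar m)$. Call this forecast $Q$,
and define $Q'$ from $\pi'$. Each rank has density $m+(1-m)=1$, and $Q\sim_kQ'$ as before.

Under $Q$ we have $\PP\{p>0\}\le\int m\chi\le\delta$ and $\PP\{p=0\}\le1-\E p=1-\bar m$. So
\[
R_Q(n)\le\delta+\int_0^1(1-m)\left[1-(1-a)^L\right]du\le\delta+R_0=\epsilon .
\]
Under $Q'$ we have $p\ge wm/\rho$. Given $u$, the risk is therefore at least $1-e^{-\ell(u)}$,
where
\[
\ell=\frac{Lav}{(1+v)\rho}\le\frac{H_\tau}{1-\delta},\qquad\int_0^1\ell\rho\,du=H_\tau .
\]
By concavity of $1-e^{-\ell}$ we get $R_{Q'}(n)\ge(1-\delta)(1-e^{-H_\tau/(1-\delta)})$, which
implies (b).

(c) The function $\tau\mapsto H_\tau$ is nonnegative, nondecreasing and concave. Multiplying
$\tau$ by $1+o(1)$ therefore multiplies $H_\tau$ by $1+o(1)$. Now apply (a) and (b).
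\end{proof}

Theorem~\ref{thm:exact} shows that the constants in Theorems~\ref{thm:upper} and
\ref{thm:lower} cannot be improved uniformly in $k$. Suppose each station is overloaded with
probability $p_0$ and has no arrivals otherwise. Then
\[
R_0=p_0,\qquad T_\tau=L\min\{p_0,\tau\},\qquad H_\tau=\frac{Lp_0\tau}{p_0+\tau}.
\]
Take $L=k^3$, $\epsilon=k^{-2}$ and $\tau=\epsilon/k^2$, and let $k\to\infty$. If
$p_0=\epsilon/k$, then $\Psi\sim T_\tau=1/k$. So the coefficient $1$ of $T_\tau$ in
Theorem~\ref{thm:upper} cannot be lowered. If $p_0=\tau$, then $\Psi\sim T_\tau/2$, and this
remains true at risk level $\epsilon+R_0$. So the coefficient $1/2$ in
Theorem~\ref{thm:lower} cannot be raised.

\section{Many-station Problems}\label{sec:many}

We now convert risk into servers. Let $L\to\infty$, with $c_i=1$ and a common marginal that
may depend on $L$. Write $\lambda(u)$ for its quantile function. Let $\lambda_0=\lambda_0(L)$
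be a nominal load with $\lambda_0/\log L\to\infty$, and put
\[
h=\sqrt{2\lambda_0\log L}.
\]
To leading order, $h$ is the safety staffing each station needs when all rates equal
$\lambda_0$. We assume that the forecast errors are at most of this size. Specifically, there
is a continuous function $q$ on $[0,\infty)$ such that, for each fixed $u\in(0,1)$ and $r>0$,
\begin{equation}\label{eq:profile}
\lambda(u)=\lambda_0+o(h),\qquad\lambda(L^{-r})=\lambda_0+(q(r)+o(1))\,h .
\end{equation}
Since $h=o(\lambda_0)$, Lemma~\ref{lem:erlang} gives, for fixed real $x$ and $y$,
\begin{equation}\label{eq:scale}
\alpha\big(\lambda_0+(x+o(1))h,\ \lambda_0+(y+o(1))h\big)=L^{-(x-y)_+^2+o(1)} .
\end{equation}

Fix $0<\epsilon<\epsilon'<1$. The \emph{price} of using groups of $k$ stations is
\[
\Pi_L=\frac1{Lh}\,\sup_P\left[V_k(P,\epsilon')-V(P,\epsilon)\right],
\]
where $P$ ranges over all forecasts with the given marginal. We allow the slack
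$\epsilon'-\epsilon$ because $V(P,\cdot)$ can jump when the key scenario of \cite{zan}
changes. The next lemma says that no dependence structure reduces the average safety staffing
below $(1-o(1))h$.

\begin{lemma}\label{lem:floor}
Assume \eqref{eq:profile} and fix $x<1$. If $R_P(n)\le\epsilon'$, then
$\min_in_i\ge\lambda_0-o(h)$, and only $o(L)$ stations have $n_i\le\lambda_0+xh$. Both
estimates are uniform in $P$ and $n$.
\end{lemma}

\begin{theorem}\label{thm:price}
Assume $\lambda_0/\log L\to\infty$ and \eqref{eq:profile}, and let $\log k/\log L\to\gamma$.
If $\gamma>1/2$, then $\Pi_L\to0$. If $\gamma<1/2$, then $\Pi_L\to(B(\gamma)-1)_+$, where
\[
B(\gamma)=\max_{2\gamma\le r\le1}\left\{q(r)+\sqrt{1-r}\right\}.
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. If $\gamma>1/2$, then \eqref{eq:LN} gives $\Pi_L\le0$ for
large $L$. So let $\gamma<1/2$. Fix $x>\max\{1,B(\gamma)\}$, and let $\bar n$ be the plan with
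$\lceil\lambda_0+xh\rceil$ servers at every station.

The continuous function $1-r-(x-q(r))_+^2$ is negative on $[2\gamma,1]$. We can therefore
choose $0\le r_0<\cdots<r_J$ with $r_J>1$, with $r_0<2\gamma$ (or $r_0=0$ if $\gamma=0$), and
with
\[
1-r_{l-1}-(x-q(r_l))_+^2<0,\qquad l=1,\ldots,J .
\]
For large $L$ we have $\epsilon/k^2\le L^{-r_0}$. Splitting the integral \eqref{eq:T} at the
points $L^{-r_l}$ and using \eqref{eq:scale}, we obtain
\[
T_{\epsilon/k^2}(\bar n)\le L^{1-r_J}+\sum_{l=1}^JL^{1-r_{l-1}-(x-q(r_l))_+^2+o(1)}\to0 .
\]
Given $P$, let $n$ attain $V(P,\epsilon)$. By Theorem~\ref{thm:upper}, the componentwise
maximum of $n$ and $\bar n$ has risk at most $\epsilon+o(1)\le\epsilon'$ under every
$P'\sim_kP$. By Lemma~\ref{lem:floor}, its extra cost is
$\sum_i(\bar n_i-n_i)_+\le(x-1+o(1))Lh$, uniformly in $P$. Letting $x$ decrease to
$\max\{1,B(\gamma)\}$ gives the upper bound.

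For the lower bound, apply Theorem~\ref{thm:lower} to the perfectly correlated forecast $P$,
with $\delta=\epsilon/3$. For any fixed $x>1$, the plan $\bar n$ satisfies
\[
R_Q(\bar n)\le\delta+R_P(\bar n)\le2\delta+L\,\alpha(\bar n_1,\lambda(\delta))=2\delta+o(1).
\]
Hence $V(Q,\epsilon)\le L\lambda_0+(1+o(1))Lh$. Let $n$ attain $V_k(Q,\epsilon')$.
Lemma~\ref{lem:floor} gives $\sum_in_i\ge L\lambda_0+(1-o(1))Lh$, so $\liminf\Pi_L\ge0$ for
every $\gamma$.

Now let $\gamma<1/2$, and fix $r\in(2\gamma,1)$ and $x<q(r)+\sqrt{1-r}$. For large $L$ we have
$L^{-r}\le\delta/k^2$. Since $R_{Q'}(n)\le\epsilon'$, Theorem~\ref{thm:lower} gives
\[
L^{-r}\sum_i\alpha\big(n_i,\lambda(L^{-r})\big)\le T_{\delta/k^2}(n)\le-2\log(1-\epsilon').
\]
By \eqref{eq:scale}, at most $L^{r+(x-q(r))_+^2+o(1)}=o(L)$ stations have
$n_i\le\lambda_0+xh$. These stations still have $n_i\ge\lambda_0-o(h)$, by
Lemma~\ref{lem:floor}. So $\liminf\Pi_L\ge x-1$. Taking the supremum over $x$ and $r$
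completes the proof.
\end{proof}

\begin{corollary}\label{cor:normal}
Let $\lambda_0/\log L\to\infty$, and let each rate be the positive part of a normal variable
with mean $\lambda_0$ and variance $\sigma^2\lambda_0$, where $\sigma>0$ is fixed. If
$\log k/\log L\to\gamma\ne1/2$, then
\[
\lim_{L\to\infty}\Pi_L=
\begin{cases}
\sqrt{1+\sigma^2}-1, & 2\gamma\le\sigma^2/(1+\sigma^2),\\[2pt]
\left(\sigma\sqrt{2\gamma}+\sqrt{1-2\gamma}-1\right)_+, & \sigma^2/(1+\sigma^2)<2\gamma<1,\\[2pt]
0, & 2\gamma>1 .
\end{cases}
\]
For $\sigma<1$, the limit is zero exactly when $\gamma\ge2\sigma^2/(1+\sigma^2)^2$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:profile} holds with $q(r)=\sigma\sqrt r$. The function
$\sigma\sqrt r+\sqrt{1-r}$ is strictly concave, with maximum $\sqrt{1+\sigma^2}$ at
$r=\sigma^2/(1+\sigma^2)$. For $\sigma<1$ it equals $1$ at $r=0$ and at
$r=4\sigma^2/(1+\sigma^2)^2$.
\end{proof}

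For instance, let $\sigma=1/2$. To leading order and in the worst case, groups of $L^{0.1}$
stations are no better than single stations, while groups of $L^{0.32}$ stations are as good
as the whole distribution. For $\sigma>1$, the price drops from $\sigma-1$ to $0$ as $\gamma$
crosses $1/2$.

The effect is already visible at a moderate size. The following example uses the two arrival
rates of the first station in the example of \cite{zan}.

\begin{example}\label{ex}
Let $L=100$, $c_i=1$ and $\epsilon=0.05$. Each day a number $p$ is drawn as in
Table~\ref{tab:p}. Given $p$, the rates are independent, equal to $450$ with probability $p$
and to $350$ otherwise. Under both forecasts $\E p=0.02$ and $\E p^2=0.01$, so $P'\sim_2P$.
\end{example}

\begin{table}[htp]
\centering
\caption{Forecasts for Example~\ref{ex}}\label{tab:p}
\begin{tabular}{|l|l|l|}
\hline
 & ordinary day & exceptional day\\ \hline
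$P$ & $p=0$ with probability $24/25$ & $p=1/2$ with probability $1/25$\\ \hline
$P'$ & $p=1/98$ with probability $2401/2425$ & $p=1$ with probability $24/2425$\\ \hline
\end{tabular}
\end{table}

The upper bound of Janssen et al.\ \cite{jvlz} implies
$\alpha(n,\lambda)\le\sqrt n\,\phi(d)/((n-\lambda)\Phi(d))$ for $n>\lambda$, where
$d=\sqrt{2(n\log(n/\lambda)-n+\lambda)}$. This gives
\begin{gather*}
\alpha(423,350)\le9.0\times10^{-5},\qquad\alpha(430,350)\le2.1\times10^{-5},\\
\alpha(495,450)\le0.023,\qquad\alpha(495,350)\le10^{-11}.
\end{gather*}
With $423$ servers per station, the risk under $P$ is below $0.049$, but the risk under $P'$
is at least $1-(97/98)^{100}>0.64$. With $430$ servers, the risk under $P$ is below $0.0421$,
so by \eqref{eq:LN} this plan is feasible for $k=25$. With $495$ servers, the union bound
shows feasibility for $k=1$.

Next, let $n$ be any plan that is feasible under $P'$. Then $n_i>350$ for all $i$. Since
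$p\ge1/98$, we have $0.95\le\exp(-\sum_i\alpha(n_i,450)/98)$, so the average of
$\alpha(n_i,450)$ is at most $0.0503$. The lower bound in Lemma~\ref{lem:erlang} is convex in
$\beta$ \cite{bmr}. Its tangent at $\beta=1.75$ has value about $0.04885$ and slope about
$-0.1120$, and it stays below $1$ for $\beta\ge-100/\sqrt{450}$. The tangent therefore lies
below $\alpha(n_i,450)$ at $\beta_i=(n_i-450)/\sqrt{450}$. It follows that the $\beta_i$
average at least $1.73$, and the $n_i$ average at least $486$.

Table~\ref{tab:cost} collects these bounds. A manager who knows every pair of stations pays
at least 14\% more than one who knows the joint distribution, and saves less than 2\% over one
who knows only single stations.

\begin{table}[htp]
\centering
\caption{Servers per Station in Example~\ref{ex}}\label{tab:cost}
\begin{tabular}{|l|c|c|c|c|}
\hline
$k$ & $1$ & $2$ & $25$ & $100$\\ \hline
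$V_k(P,0.05)/L$ & $486$ to $495$ & $486$ to $495$ & at most $430$ & at most $423$\\ \hline
\end{tabular}
\end{table}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:erlang}]
Put $d=n-\lambda$ and $\psi(v)=nv-\lambda(e^v-1)$. The substitution $1+t=e^v$ in
\eqref{eq:erlang} gives
\[
\frac1\alpha=1+d\int_0^\infty e^{\psi(v)}\,dv .
\]
The inequality $\psi(v)\le dv-\lambda v^2/2$ yields the lower bound on $\alpha$. For the upper
bound, let $v^*=\log(n/\lambda)$. Since $\psi'\le d$ on $[0,\infty)$, we have
$1/\alpha\ge1+\int_0^{v^*}\psi'e^\psi=e^{\psi(v^*)}$. Finally,
\[
\psi(v^*)=\int_\lambda^n\frac{n-x}x\,dx\ge\frac{d^2}{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
For $N=1$ take $f_{k,1}(y)=y$. For $N>1$, let $C_k$ be the Chebyshev polynomial, put
$x_0=(N+1)/(N-1)$, and set
\[
f_{k,N}(y)=\frac{C_k(x_0)-C_k\left(\frac{N+1-2y}{N-1}\right)}{C_k(x_0)-1}.
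\]
On $[1,\infty)$ the polynomial $C_k$ is increasing and convex, with $C_k(1)=1$ and
$C_k'(1)=k^2$. So $f_{k,N}$ is concave on $[0,1]$ and increases there from $0$ to $1$. Also
$C_k(x_0)-1\ge2k^2/(N-1)$. Since $|C_k|\le1$ on $[-1,1]$, for $1\le y\le N$ we have
\[
1\le f_{k,N}(y)\le1+\frac2{C_k(x_0)-1}\le1+\frac{N-1}{k^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $x=\sin^2\theta$, and define
\[
S(\theta)=e^{\mathrm i(k-1)\theta}(\cos\theta+\mathrm it\sin\theta),\qquad
g(\theta)=\frac{\operatorname{Im}S(\theta)}{\sin\theta}
=\frac{\sin k\theta}{\sin\theta}+(t-1)\cos(k-1)\theta .
\]
Set $G_t(x)=g(\theta)^2$. Then
\begin{equation}\label{eq:majorant}
xG_t(x)=(\operatorname{Im}S)^2\le|S|^2=1+(t^2-1)x .
\end{equation}
The function $g$ is a combination of the $e^{\mathrm il\theta}$ with $l=k-1,k-3,\ldots,1-k$.
The two extreme terms have weight $(1+t)/2$, and the others have weight $1$. So $g(0)=k-1+t$,
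and $g(\theta)=g(0)\,\E e^{\mathrm iJ\theta}$ for a symmetric random variable $J$ taking these
values of $l$.

Let $J'$ be an independent copy of $J$, and put $I=|J-J'|/2$. Then $I$ is an integer,
$I\le k-1$, and $2\E I^2=\E J^2\le(k-1)^2$. Moreover,
\[
G_t(x)=g(0)^2\,\E\cos2I\theta=g(0)^2\,\E\,C_I(1-2x).
\]
This is a polynomial in $x$ of degree at most $k-1$. Its coefficients have degree at most two
in $t$, because $g$ is affine in $t$. The remaining bounds follow from $G_t\ge0$ and
\[
1\ge\cos2I\theta=1-2\sin^2I\theta\ge1-2I^2x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We first construct finitely supported distributions $\nu_+$ and $\nu_-$ on $[0,1]$, with the
same moments up to order $k-1$, such that
\begin{equation}\label{eq:nu}
\nu_+(\{0\})=w,\qquad\int\frac{\nu_-(dx)}x=\chi .
\end{equation}
For $k=1$, take the point masses at $0$ and at $1$. For $k\ge2$, put $r=(t-1)/(t+1)\in[0,1)$
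and
\[
\Theta(z)=z^{k-1}\frac{z-r}{1-rz},\qquad D_\pm(z)=(1-rz)(\Theta(z)\mp1).
\]
Each $D_\pm$ is a polynomial of degree $k$. On the unit circle we have $|\Theta|=1$ and
\[
\frac{z\Theta'(z)}{\Theta(z)}=k-1+K(z),\qquad
K(z)=\frac{(1-r^2)z}{(z-r)(1-rz)}=\frac{1-r^2}{|z-r|^2}>0 .
\]
So the argument of $\Theta$ increases strictly around the circle, by $2\pi k$ in total. Hence
$D_\pm$ has $k$ distinct roots $\zeta$, all on the circle.

By Lagrange interpolation, every polynomial $f$ of degree less than $k$ satisfies
\[
f(r)=\sum_{D_\pm(\zeta)=0}\frac{D_\pm(r)}{(r-\zeta)D_\pm'(\zeta)}\,f(\zeta)
=\sum_{D_\pm(\zeta)=0}\frac{K(\zeta)}{k-1+K(\zeta)}\,f(\zeta).
\]
Here we used $D_\pm(r)=\mp(1-r^2)$ and $D_\pm'(\zeta)=\pm(1-r\zeta)(k-1+K(\zeta))/\zeta$. The
weights are positive, and they sum to one by the case $f=1$. Let $\nu_\pm$ be the image of
these weights under $\zeta\mapsto x=(2-\zeta-\bar\zeta)/4$. On the circle, a real polynomial in
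$x$ of degree less than $k$ is the real part of a polynomial in $\zeta$ of degree less than
$k$. So the moments of $\nu_+$ and $\nu_-$ agree up to order $k-1$.

Since $\Theta(1)=1$ and $K(1)=t$, we have $\nu_+(\{0\})=w$ and $\nu_-(\{0\})=0$. For
$\zeta=e^{2\mathrm i\theta}$ we have $x=\sin^2\theta$ and $\Theta(\zeta)=S/\bar S$, with $S$ as
in the previous proof. On the support of $\nu_+$ the number $S$ is real, so $G_t(x)=0$ unless
$x=0$. On the support of $\nu_-$ it is purely imaginary, so equality holds in
\eqref{eq:majorant}. Equating the two integrals of $G_t$ gives
\[
\int\frac{\nu_-(dx)}x+t^2-1=wG_t(0)=t(k-1+t),
\]
which proves \eqref{eq:nu}.

For $0<a\le1$, let $\nu^a_\pm$ be the image of $\nu_\pm$ under $x\mapsto a+(1-a)x$. The moments
still agree up to order $k-1$, and $\int x^{-1}d\nu_-^a\le\chi$. As $a$ increases,
$\int x^{-1}d\nu_+^a$ decreases continuously and strictly from $\infty$ to $1$. Choose the $a$
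at which it equals $1/\mu$. The atom at $a$ shows that $w/a\le1/\mu$, that is, $a\ge w\mu$.

Let $\pi'=\mu x^{-1}\nu_+^a$, which is a distribution on $[a,1]$. The measure
$\mu x^{-1}\nu_-^a$ has mass at most $\chi\mu\le1$, and we obtain $\pi$ by placing the
remaining mass at $0$. For $1\le l\le k$, the $l$th moments of $\pi'$ and $\pi$ are $\mu$ times
the $(l-1)$th moments of $\nu^a_+$ and $\nu^a_-$. So they agree, and both means equal $\mu$.
The roots $\zeta$ and the number $a$ depend continuously on $(t,\mu)$, and hence so do $\pi$
and $\pi'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Fix $u\in(\epsilon',1)$, and note that $A_i\ge a_i(u)\mathbf 1\{U_i\le u\}$. Then
$\epsilon'\ge\E A_i\ge ua_i(u)$, so $a_i(u)<1$. This gives $n_i>\lambda(u)=\lambda_0+o(h)$.

Next put $s=\sum_ia_i(u)$ and $Z=s^{-1}\sum_ia_i(u)\mathbf 1\{U_i\le u\}$. We have $s>0$ for
large $L$, with $0\le Z\le1$ and $\E Z=u$. By concavity,
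\[
\epsilon'\ge R_P(n)\ge\E\left[1-e^{-sZ}\right]\ge u(1-e^{-s}),
\]
so $s\le\log(u/(u-\epsilon'))$. By \eqref{eq:scale}, each station with $n_i\le\lambda_0+xh$
contributes at least $L^{-x_+^2+o(1)}$ to $s$. There are therefore at most
$L^{x_+^2+o(1)}=o(L)$ such stations.
\end{proof}

\end{document}
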